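\documentclass[acmsmall,nonacm]{acmart}

\usepackage[T1]{fontenc}
\newtheorem{algo}{Algorithm}

\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\REF}{\mathrm{REF}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[Buffer Sharing in Networks]{Centralized Non-Preemptive Buffer Sharing in Networks is $\Theta(\log L \cdot \log N/\log\log N)$-Competitive: A Tight Bound for $2\le L\le \log N$ Hops and Buffers $B\ge c\log N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In online buffer sharing, the output ports of a switch have a common buffer of size $B$, and each packet must be accepted or rejected when it arrives.
We study an arbitrary network of such switches, with $N$ unit-rate links, in which each packet comes with a route of at most $L$ hops.
A centralized policy admits and schedules the packets.
It must deliver every packet that it accepts, and it aims to accept as many as possible.

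For one switch with $n$ ports, the Harmonic policy of Kesselman and Mansour (TCS 2004) is $(2+\ln n)$-competitive, and they gave a lower bound of $\Omega(\log n/\log\log n)$.
Neither bound tells us what is achievable end to end.
Running Harmonic separately in each switch can lose a factor $\Omega(\sqrt N)$ on two hops.

We determine the optimal competitive ratio over all networks, up to a constant factor, in two regimes.
For $2\le L\le\log N$ and $B\ge c\log N$, where $c$ is an absolute constant, it is $\Theta(\log L\cdot\log N/\log\log N)$.
For $L\ge\log N$ and $B\ge cNL$, it is $\Theta(\log N)$.
Our policies are deterministic.
The lower bound holds for randomized policies and for every buffer size.
\end{abstract}

\maketitle

\section{Introduction}

We consider a directed network with $N\ge4$ links.
Every node with an outgoing link is a \emph{switch}.
Its outgoing links are its ports, and they share a buffer that holds at most $B$ packets.
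We write $n$ for the largest number of ports of a switch.
A packet $p$ arrives in an integer step $t_p\ge0$ together with its \emph{route}, a simple directed path with at least one and at most $L$ links.
Our upper bounds also allow a packet to come with several permitted routes, among which the policy chooses.

In each step, the new packets are presented one by one, and each is immediately accepted or rejected.
An accepted packet enters the first switch of its route.
Then every link may transmit one packet.
That packet is delivered if the link ends its route, and otherwise it occupies the next switch from the following step on.

A \emph{policy} makes the acceptance and transmission decisions without knowing future arrivals.
It is \emph{centralized}: it sees the whole network, and it may reorder packets or leave a link idle.
It is \emph{non-preemptive}: every accepted packet must be delivered, and no buffer may overflow.
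Let $\ALG$ and $\OPT$ be the sets of packets accepted by the policy and by an optimal offline schedule.
The policy is $\alpha$-competitive if $|\OPT|\le\alpha\,\E|\ALG|$ for every finite input fixed in advance.
We write $\log$ for the binary logarithm.

A single switch with $L=1$ gives the classical buffer sharing problem.
Kesselman and Mansour~\cite{KM} showed that their Harmonic policy is $(2+\ln n)$-competitive and that every deterministic policy has ratio $\Omega(\log n/\log\log n)$.
Addanki, Dallot, Kellerhals, Pacut and Schmid~\cite{ADKPS} recently simplified the policy and analyzed it by splitting $\OPT$ into three parts.
In a switching fabric, however, a packet competes for several buffers, and it counts only if it gets through all of them.

End-to-end throughput with bounded buffers has been studied in closely related models since the work of Aiello, Kushilevitz, Ostrovsky and Ros\'en~\cite{AKOR}.
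Centralized policies with logarithmic or polylogarithmic ratios are known for lines, rings, trees and grids~\cite{AKK,AZ,EM,EMP}.
When links as well as buffers have at least logarithmic capacity, and the two capacities are polynomially related, the exponential prices of Awerbuch, Azar and Plotkin~\cite{AAP} give a logarithmic ratio; see~\cite{EM}.
We know of no published tight bound for general networks of shared buffers.

In this work, we find how the optimal ratio depends on the size of the network and on the number of hops.

\begin{theorem}\label{th:upper}
There is an absolute constant $c$ such that every network with $N$ links has a deterministic, centralized, non-preemptive policy with competitive ratio
\begin{enumerate}
\item $O\big(\log(L+1)\cdot\log N/\log\log N\big)$, if $L\le\log N$ and $B\ge c\log N$;
\item $O(\log N)$, if $L\ge\log N$ and $B\ge cnL$.
\end{enumerate}
\end{theorem}

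\begin{theorem}\label{th:lower}
For all $B\ge1$, $L\ge2$ and sufficiently large $N$, there is a network with $N$ links on which, for prescribed routes of at most $L$ links, every randomized, centralized, non-preemptive policy has competitive ratio
\[
\Omega\Big(\log\min\{L,\log N\}\cdot\frac{\log N}{\log\log N}\Big).
\]
\end{theorem}

The bounds match whenever $L\ge2$ and either $L\le\log N$ and $B\ge c\log N$, or $L\ge\log N$ and $B\ge cNL$.
In particular, with buffers of size at least $c\log N$, every fabric with a constant number of hops admits the ratio $O(\log N/\log\log N)$.
This is the order of the known lower bound for a \emph{single} switch with $N$ ports.
Each doubling of $L$ then adds a term of that order, and at $L=\log N$ a full logarithm is unavoidable.
The case $L=1$ also improves on Harmonic for $B\ge c\log n$.
There, ordinary FIFO transmission can be used with the same acceptance decisions, since it makes no queue longer.

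The main new ingredients are the policy of Section~\ref{sec:short} and the construction of Section~\ref{sec:lower}.
Sections~\ref{sec:tools} and~\ref{sec:long} adapt known techniques.
We do not determine the ratio for $B<c\log N$, or for long routes with small buffers.
Unlike~\cite{ADKPS}, we do not aim for constant work per packet.

\section{The Switches Must Coordinate}

We first explain why we allow a policy to look beyond one switch.
Call a rule \emph{local} if each switch acts only on the packets that have reached it and on random bits.
Harmonic, run separately in every switch, is an example.
In this section only, packets may be discarded at any time, and we count those delivered.

\begin{proposition}
For $L=2$ and $B\ge N$, there are networks on which every local rule has competitive ratio $\Omega(\sqrt N)$.
\end{proposition}

\begin{proof}
Take $a^2$ ingress switches, each with one link to a hub that has $a^2+a-1$ ports.
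Give each ingress its own hub port by a uniformly random injection, and call the other $a-1$ ports common.
In each of $H$ steps, each ingress receives one packet for its own port and one for each common port, ordered by port number.
An offline schedule delivers the $a^2H$ packets for own ports.

An ingress forwards at most $H+B$ packets.
Given what it sees, its own port is uniform among $a$ ports, so in expectation at most $(H+B)/a$ of these packets are for its own port.
The common ports deliver at most $(a-1)H+(a^2+1)B$ packets.
Letting $H$ grow gives a ratio of at least $a/2$, and $N=\Theta(a^2)$.
\end{proof}

\section{Two Standard Tools}\label{sec:tools}

The first tool replaces $\OPT$ by a slightly overloaded schedule in which no packet lives long.
Lemmas of this kind appear in~\cite{AZ,EM}.
Put $T=2N^2B$.

\begin{lemma}\label{lem:ref}
There is a schedule $\REF$ for the packets of $\OPT$, on the same routes, in which every packet $p$ crosses its last link before step $t_p+T$, every link carries at most $2$ packets per step, and every switch holds at most $3B$ packets.
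In $\REF$, at most $3B+2n(\tau-1)$ different packets occupy a given switch during $\tau$ consecutive steps.
\end{lemma}

\begin{proof}
Cut time into phases of $N^2B$ steps.
A packet follows the optimal schedule during the phase in which it arrives.
There are at most $N$ switches, so at most $NB$ packets of a phase remain at its end.
Leave them where they are and deliver them one at a time.
Each needs at most $N$ steps, so all are delivered during the next phase.
A link now carries at most $1+1$ packets per step, and a switch holds at most $B+B+1$ packets.
For the last claim, each packet counted is either present in the last of the $\tau$ steps or leaves in one of the others.
\end{proof}

The second tool is the pricing method of~\cite{AAP}; see also~\cite{BN}.
Fix $D\ge1$ and put $K=\log(D+1)$.
Consider resources $x$ with integer capacities $u_x\ge K$.
To \emph{book} a set of resources is to add $1$ to the load $\lambda_x$ of each of them.
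Loads start at $0$.
The \emph{price} of $x$ is
\[
y_x=\big(2^{K\lambda_x/u_x}-1\big)/D,
\]
and the price of a set is the sum of the prices of its elements.

\begin{lemma}\label{lem:price}
Suppose that $a$ sets are booked, each of size at most $D$ and each at a moment when its price is below $1$.
Then no load exceeds its capacity.
Moreover, let $\mathcal F$ be a multiset of sets, each of which had price at least $1$ at some moment.
If every resource $x$ lies in at most $\beta u_x$ members of $\mathcal F$, then $|\mathcal F|\le2\beta Ka$.
\end{lemma}

\begin{proof}
A resource with $\lambda_x=u_x$ has price $1$ and is never booked again.
Since $2^z-1\le z$ on $[0,1]$, booking $x$ raises $u_xy_x$ by
\[
u_x(y_x+1/D)\big(2^{K/u_x}-1\big)\le K(y_x+1/D).
\]
Thus each booked set raises $\sum_xu_xy_x$ by at most $2K$.
Prices never fall, so at the end $|\mathcal F|\le\sum_{S\in\mathcal F}\sum_{x\in S}y_x\le\beta\sum_xu_xy_x\le2\beta Ka$.
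\end{proof}

\section{A Policy for Short Routes}\label{sec:short}

Pricing each buffer in each step costs a factor $\log T$, because one packet may need $T$ such resources.
We instead describe each wait by a single resource, taken from one of $J$ widely separated time scales.
The buffers are divided among the scales, which costs a factor $J$.
The links are not divided, and their cost will be independent of $J$.

Fix an integer $\gamma\ge L+2$, and let
\[
J=\lceil\log_\gamma(2N^3)\rceil,\qquad \tau_j=\lceil B/N\rceil\gamma^j,\qquad b=\lfloor B/(6J)\rfloor .
\]
Note that $\tau_J\ge T$.
For a packet $p$, let $s_j=\tau_j\lfloor t_p/\tau_j\rfloor$.
The intervals $[s_j,s_j+\tau_j)$ contain $t_p$ and are nested.

\begin{definition}[Plans]
A \emph{plan} for $p$ cuts a permitted route into consecutive nonempty \emph{legs} and gives them strictly increasing \emph{levels} in $0\dots J-1$.
A leg of level $j$ also gets a \emph{departure step} in $[s_j+2\tau_j,\,s_j+3\tau_j)$.
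The packet waits at the first switch $v$ of the leg until this step, and then crosses one link of the leg per step.
The leg uses the \emph{pool} $(v,j,s_j)$.
\end{definition}

Every plan can be followed.
Indeed, a leg of level $j$ is completed before step $s_j+3\tau_j+L$.
A leg of level $j'>j$ departs no earlier than $s_{j'}+2\tau_{j'}\ge s_j+\tau_j+\gamma\tau_j\ge s_j+3\tau_j+L$.

A link is \emph{saturated} in step $t$ if an accepted plan crosses it in step $t$.
A switch is saturated in step $t$ if $\lfloor B/2\rfloor$ accepted plans leave it in step $t$.
A departure step of a leg is \emph{free} if the leg then neither crosses a link nor leaves a switch in a step in which that link or switch is saturated.
The pools are priced as in Lemma~\ref{lem:price}, with capacity $b$ and $D=L$.

\begin{algo}[The Pool Policy]
Accept the incoming packet if and only if it has a plan whose departure steps are all free and whose pools have total price below $1$.
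In that case, choose such a plan, book its pools and follow it.
\end{algo}

\begin{theorem}\label{th:pool}
If $B\ge6J\lceil\log(L+1)\rceil$, then the Pool Policy is feasible and its competitive ratio is at most
\[
1+88L^2\gamma+120J\log(L+1).
\]
\end{theorem}

\begin{proof}
The assumption gives $b\ge\log(L+1)$, so Lemma~\ref{lem:price} applies.
It also gives $b\ge B/(12J)$.

No link is used twice in one step, and at most $B/2$ packets leave a switch in one step.
Every other packet in the switch is waiting for a leg.
A packet that uses the pool $(v,j,s)$ waits at $v$ only during $[s,s+3\tau_j)$.
In any step, the packets waiting at $v$ therefore belong to at most three pools per level, and there are at most $3Jb\le B/2$ of them.
Thus the policy is feasible.

For $p\in\OPT$, put $a_0=t_p$, $a_j=s_j+\tau_j$ for $0<j<J$, and $a_J=\infty$.
This sequence is nondecreasing.
The links that $p$ crosses in $\REF$ during $[a_j,a_{j+1})$, if there are any, form its \emph{reference leg} of level $j$.
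In the spirit of~\cite{ADKPS}, we split $\OPT$ into three sets:
\begin{enumerate}
\item $X_1=\OPT\cap\ALG$;
\item $X_2$ contains the rejected packets for which, on arrival, some reference leg has no free departure step;
\item $X_3=\OPT\setminus(X_1\cup X_2)$.
\end{enumerate}

We first bound $|X_2|$.
For a link or switch $x$, let $\sigma_x$ be the number of steps in which $x$ is saturated once the whole input has been processed.
Call an interval of steps \emph{dense} for $x$ if $x$ is saturated in at least a $1/(4L\gamma)$ fraction of it.
There are finitely many dense intervals, and a minimal subfamily with the same union covers each step at most twice.
Hence their union has at most $8L\gamma\sigma_x$ steps.

Let $p\in X_2$, and let $j$ be the level of a reference leg with no free departure step.
Consider
\[
I=[s_j,\,s_j+2\gamma\tau_j).
\]
For each of the $\tau_j$ departure steps, the leg would run inside $I$, and one of its at most $2L$ links and switches blocks it.
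Some link or switch $x$ thus blocks at least $\tau_j/(2L)$ departure steps.
Different departure steps meet $x$ in different steps, so $I$ is dense for $x$.

In $\REF$, the packet also crosses the whole leg during $I$.
For $j<J-1$ this follows from $a_{j+1}\le s_j+\tau_{j+1}$.
For $j=J-1$ it follows from $t_p+T\le s_j+\tau_j+\tau_J$.
So $\REF$ has $p$ on $x$ in a step that belongs to a dense interval for $x$.
Summing over links $e$ and switches $v$, Lemma~\ref{lem:ref} gives
\[
|X_2|\le8L\gamma\Big(2\sum_e\sigma_e+3B\sum_v\sigma_v\Big).
\]
Each accepted plan crosses at most $L$ links, so both $\sum_e\sigma_e$ and $\lfloor B/2\rfloor\sum_v\sigma_v$ are at most $L|\ALG|$.
As $3B\le9\lfloor B/2\rfloor$, we get $|X_2|\le88L^2\gamma|\ALG|$.

We then bound $|X_3|$.
The reference legs of $p\in X_3$ extend to a plan whose departure steps are free.
Since $p$ was rejected, their pools had total price at least $1$.
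We claim that any pool $(v,j,s)$ is used by the reference legs of at most $5B$ packets.
If $j>0$, then all these packets are in $v$ in step $s+\tau_j$ of $\REF$, so there are at most $3B$.
If $j=0$, then they all arrive at $v$ during $[s,s+\tau_0)$, so there are at most $3B+2n(\tau_0-1)\le5B$.
Lemma~\ref{lem:price} with $\beta=5B/b\le60J$ now gives $|X_3|\le120J\log(L+1)|\ALG|$.

Adding $|X_1|\le|\ALG|$ completes the proof.
\end{proof}

\section{Longer Routes}\label{sec:long}

For $L>(\log N)^{1/4}$ we only need the ratio $O(\log N)$.
We obtain it by pricing resources over time, as in~\cite{AZ,EM}.
What needs care is that links have capacity $1$ and that $B$ may be arbitrarily large.

\begin{proposition}\label{prop:medium}
If $B\ge\log(T+1)$, then some deterministic policy has ratio at most $1+2L+6\log(T+1)$.
\end{proposition}

\begin{proof}
A \emph{timetable} for $p$ consists of a permitted route and increasing steps in $[t_p,t_p+T)$ for its links.
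It occupies at most $T$ pairs (switch, step).
Price these pairs with capacity $B$ and $D=T$.
Accept $p$ if it has a timetable of price below $1$ that shares no pair (link, step) with an accepted timetable, and then book and follow that timetable.
This is feasible by Lemma~\ref{lem:price}.

If $p\in\OPT$ is rejected, then its timetable in $\REF$ either shares a pair (link, step) with an accepted one or has price at least $1$.
At most $2L|\ALG|$ packets are of the first kind.
By Lemma~\ref{lem:price} with $\beta=3$, at most $6\log(T+1)|\ALG|$ are of the second kind.
\end{proof}

We next use the theorem of Leighton, Maggs and Rao~\cite{LMR}.
It gives an absolute constant $\kappa\ge1$ with the following property.
If packets have simple paths of at most $L$ links, and each link lies on at most $C$ of the paths, then all packets can traverse their paths within $\kappa(C+L)$ steps, with at most one packet per link and step.

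\begin{proposition}\label{prop:long}
There is an absolute constant $c_0$ such that, if $B\ge c_0n(L+\log N)$, then some deterministic policy has ratio $O(\log N)$.
\end{proposition}

\begin{proof}
Cut time into frames of $W=\lfloor B/n\rfloor$ steps, and put $C=\lfloor W/(2\kappa)\rfloor$ and $D=7N^3$.
For large $c_0$ we have $C\ge\max\{L,\log(D+1)\}$, $C\ge W/(4\kappa)$ and $T/W\le4N^3$.

A \emph{frame plan} for a packet arriving in frame $f$ assigns the links of a permitted route to nondecreasing frames in $f+1\dots f+4N^3+1$.
It uses the resource $(e,g)$ if link $e$ is assigned to frame $g$.
For each switch $v$ that it leaves, it uses $(v,g)$ for all $g$ from the frame of the link entering $v$ to the frame of the link leaving $v$, inclusive.
For the first switch, this range starts at $f$.
In total it uses at most $4N^3+1+2N\le D$ resources.

Give $(e,g)$ capacity $C$ and $(v,g)$ capacity $B$.
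Accept a packet if it has a frame plan of price below $1$, and book that plan.
When a frame starts, all subpaths assigned to it are known, and they can be traversed in $\kappa(C+L)\le W$ steps.
A packet present at $v$ during frame $g$ has booked $(v,g)$, so no buffer overflows.

For $p\in\OPT$, assign each link to the frame after the one in which $p$ crosses it in $\REF$.
This is a frame plan.
At most $2W\le8\kappa C$ of these plans use $(e,g)$.
If one of them uses $(v,g)$, then its packet is at $v$ in $\REF$ during frame $g-1$ or $g$.
Hence at most $3B+4nW\le7B$ of them use $(v,g)$.
Lemma~\ref{lem:price} with $\beta=8\kappa$ gives $|\OPT\setminus\ALG|\le16\kappa\log(D+1)|\ALG|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Part (2) follows from Proposition~\ref{prop:long}.
For part (1), suppose first that $L\le(\log N)^{1/4}$, and take $\gamma=\lceil(\log N)^{1/4}\rceil+2$.
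Then $J=O(\log N/\log\log N)$, $L^2\gamma=O((\log N)^{3/4})$ and $J\lceil\log(L+1)\rceil=O(\log N)$.
For large $c$, Theorem~\ref{th:pool} applies and gives the claim.

If $(\log N)^{1/4}<L\le\log N$, then the claimed ratio is $O(\log N)$.
Use Proposition~\ref{prop:long} if it applies.
Otherwise $B=O(N\log N)$, so $\log(T+1)=O(\log N)$, and for large $c$ we can use Proposition~\ref{prop:medium}.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

We start from two known ideas.
Bursts on $J$ nested time scales pile up in one buffer~\cite{KM}.
Requests for repeatedly halved intervals of a line of length $k$ pile up on one point, which costs a factor $\log k$ in call control~\cite{ABFR}.
Our task is to make the two losses multiply.
The points of our line are layers of buffers that drain more and more slowly, so that a packet has to wait in each layer it visits.
The halving piles packets up in one layer, and faster traffic then repeats the game on top of such piles.
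A policy could try to hold its packets back in earlier layers.
We prevent this by reusing each buffer many times in a row.

\begin{theorem}\label{th:construction}
Let $m\ge1$, $k=2^m$, $J\ge k$ and $B\ge1$ be integers.
There is a network with at most $3J(16J^3)^{8J}$ links on which, for prescribed routes of at most $3k/2-1$ links, every randomized non-preemptive policy has ratio at least $mJ/24$.
\end{theorem}

\begin{proof}
Put
\[
\rho=kJ,\qquad R=16\rho J,\qquad P=R^{k+J},\qquad M=PB.
\]
For a \emph{layer} $i\in0\dots k-1$ and a \emph{level} $\ell\in0\dots J$, put $w_{i,\ell}=R^{i+J-\ell}$.
This number divides $P$, and $\rho w_{i,\ell}\le P$.
For $\ell<J$, define the positive integer
\[
d_{i,\ell}=\frac{w_{i,\ell}}{8J}=\frac{2\rho\,w_{i,\ell}}{R}.
\]
We measure time in \emph{ticks} of $4B$ steps.
``At tick $r$'' refers to the first step of that tick.

\paragraph{The network.}
Each layer has $P$ \emph{sites}, numbered from $0$.
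A site consists of $P$ \emph{stores}, $P$ \emph{gates} and $P$ \emph{relays}, each kind numbered from $0$.
Every store has a link to every gate of its site.
Gate $u$ has a single outgoing link, to relay $u$ of its site.
Every relay has a link to every store of the next layer, if there is one.
A site holds at most $3M$ packets, of which at most $2M$ are in stores and gates.
The number of links is at most $3kP^4\le3J(16J^3)^{8J}$.

\paragraph{Runs and cohorts.}
For each layer $i$, level $\ell$ and $s\in\mathbb Z$, the \emph{run} $(i,\ell,s)$ consists of $\rho$ consecutive \emph{windows} of $w_{i,\ell}$ ticks each, starting at tick $s$.
For $\ell<J$, $r\in\mathbb Z$ and $q\in0\dots\rho-1$, there is a \emph{cohort} $(\ell,r,q)$.
In every layer $i$, it owns the window $[r,r+w_{i,\ell})$ of the run $(i,\ell,r-qw_{i,\ell})$.
Each window of level below $J$ has exactly one owner.
The runs of level $J$ serve only in the analysis.

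Draw all $\xi_{\ell,r}\in0\dots k-1$ and $\eta_{i,\ell,r}\in0\dots J-1$ independently and uniformly.
The \emph{trap} of the cohort $(\ell,r,q)$ is the layer $(q\bmod k)\oplus\xi_{\ell,r}$, where $\oplus$ is bitwise exclusive or.
For given $i$, $\ell$ and $r$, exactly $J$ of the $\rho$ cohorts have trap $i$.
The one with
\begin{equation}\label{eq:parent}
q=(i\oplus\xi_{\ell,r})+k\,\eta_{i,\ell,r}
\end{equation}
is the \emph{parent} of the run $(i,\ell+1,r+d_{i,\ell})$.

We now place every run, with its windows, at a site of its layer.
The run $(i,0,s)$ is placed at site $s\bmod P$.
A run of higher level is placed at the site of its parent's window in layer $i$.
Since $\rho w_{i,\ell+1}\le d_{i,\ell}$, the run $(i,\ell+1,r+d_{i,\ell})$ lies inside
\begin{equation}\label{eq:nest}
[r+d_{i,\ell},\ r+2d_{i,\ell}),
\end{equation}
which in turn lies inside its parent's window.

\paragraph{The packets.}
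Fix a horizon $H\ge P$.
Only the cohorts with $0\le r<H$ send packets, and they do so at tick $r$.
For an interval $I$ of layers, the \emph{batch} of a level-$\ell$ cohort for $I$ has $M$ packets, $B$ for each $u\in0\dots P-1$.
A packet with index $u$ passes through the cohort's sites in the layers $i\in I$, in increasing order.
In layer $i$ it visits store $u$, and then the gate and the relay with number $u\bmod(P/w_{i,\ell})$.
Its route ends at its last relay and has $3|I|-1$ links.

Within a tick, the levels are presented in increasing order, each in $m$ rounds.
In round $a=1\dots m$, each of the $\rho$ cohorts of the level takes the dyadic interval of $k/2^{a-1}$ layers that contains its trap, and sends one batch for each half of it.
Routes thus have at most $3k/2-1$ links.
A batch, and each of its packets, is \emph{bad} if its interval contains the trap of its cohort, and \emph{good} otherwise.

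The input reveals the random choices late.
The $a$-th most significant bit of $\xi_{\ell,r}$ has no effect on the input until round $a$ of level $\ell$ at tick $r$ is over.
The choice $\eta_{i,\ell,r}$ has no effect on the input before tick $r+d_{i,\ell}$, since it only affects the placement of runs that start then or later.

\paragraph{The offline schedule.}
We accept all good batches.
A cohort has $m$ of them.
Their intervals are disjoint and avoid the trap.
We move each batch one layer at a time.
In layer $i$, each gate in use serves $w_{i,\ell}$ stores and receives one packet per step, and gates and relays forward without waiting.
After $Bw_{i,\ell}+2\le2Bw_{i,\ell}$ steps, the batch is delivered or lies in the stores of the next layer, $B$ packets in each.
As $\sum_{i'\le i}2Bw_{i',\ell}\le4Bw_{i,\ell}$, the batch uses its site in layer $i$, including the outgoing links, only during its cohort's window.

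It remains to check that different cohorts do not collide.
At a given site, the windows of level $0$ are disjoint because $\rho w_{i,0}\le P$.
Each run of level $\ell+1$ lies in its parent's window, and each cohort is the parent of at most one run.
By induction, the windows of any one level at a site are disjoint.
Hence, if two windows of different levels at one site overlap, the longer one is reached from the shorter one by following parents.
It therefore lies in its owner's trap, where no good batch goes.
The schedule is feasible, and since $J\rho H$ cohorts send packets,
\begin{equation}\label{eq:opt}
|\OPT|\ge mJ\cdot\rho HM .
\end{equation}

\paragraph{The online policy.}
Fix a deterministic policy.
When it decides on a packet of round $a$, the bit that makes this packet good or bad is still uniform.
So in expectation half of the accepted packets are bad.

Consider an accepted bad packet of a cohort $C=(\ell,r,q)$ with trap $i$.
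Call it \emph{late} if it is still in a layer below $i$ at tick $r+d_{i,\ell}$, and \emph{punctual} otherwise.
Let $Z(C)$ be the number of punctual packets of $C$, which is $0$ if $C$ sends nothing.
Given the trap, $Z(C)$ is determined by the execution before tick $r+d_{i,\ell}$.

\paragraph{There are few late packets.}
Define the \emph{checkpoint} of the run $(j,\ell,s)$ to be the tick $s+2\rho w_{j,\ell}$.
For a late packet as above, let $z_j$ be the checkpoint of its cohort's run in layer $j$.
Then
\[
r+\rho w_{j,\ell}<z_j\le r+2\rho w_{j,\ell}.
\]
So the $z_j$ increase with $j$, and $z_{i-1}\le r+d_{i,\ell}$.
Let $j$ be the first layer of the packet's route such that the packet is in a layer at most $j$ at tick $z_j$.
Such a layer exists, since $i-1$ qualifies.
Either the route starts in layer $j$, or the packet had reached layer $j$ by tick $z_{j-1}$.
In both cases it is in layer $j$ at tick $z_j$.

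Thus every late packet is in the site of one of its cohort's runs at the checkpoint of that run.
Each run accounts for at most $3M$ packets in this way.
For each layer and level, at most $H+P\le2H$ runs have a window whose owner sends packets.
The number of late packets is therefore at most $kJ\cdot2H\cdot3M=6\rho HM$.

\paragraph{There are few punctual packets.}
We give each run a weight $Y(i,\ell,s)$.
Runs of level $0$ have weight $0$.
A run in layer $i$ with parent $C$ has weight $Z(C)$ plus the weight of the run that contains the window of $C$ in layer $i$.

A run $(i,J,s)$ then has weight $Z(C_0)+\dots+Z(C_{J-1})$, where $C_\ell$ is its ancestor cohort of level $\ell$.
All these cohorts have trap $i$ and the same site in layer $i$.
Let $r_\ell$ be the tick of $C_\ell$.
By~\eqref{eq:nest},
\[
r_\ell+d_{i,\ell}\le s<r_\ell+2d_{i,\ell}.
\]
So all punctual packets of $C_\ell$ have entered this site by tick $s$.
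They use only $P/w_{i,\ell}$ of its gates, and the number of them that have left a gate by tick $s$ is at most
\[
2d_{i,\ell}\cdot4B\cdot P/w_{i,\ell}=M/J .
\]
The others cannot be discarded, so they are in the stores and gates of the site.
Hence $Y(i,J,s)\le2M+J\cdot M/J=3M$.
Also $Y(i,J,s)=0$ unless $0\le s<H+P$.
Writing $S_\ell=\sum_{i,s}\E\,Y(i,\ell,s)$, we obtain
\begin{equation}\label{eq:top}
S_J\le k\cdot2H\cdot3M=6kHM .
\end{equation}

Now fix $i$, $\ell<J$ and $r$.
The $\rho$ weights $Y(i,\ell,r-qw_{i,\ell})$ are determined by the random choices of levels below $\ell$ and by the execution before tick $r$.
They are thus independent of the index~\eqref{eq:parent}, which is uniform in $0\dots\rho-1$.
Moreover, $\eta_{i,\ell,r}$ is independent of the pair formed by $\xi_{\ell,r}$ and the execution before tick $r+d_{i,\ell}$.
Given this pair, the values $Z(C)$ of the $J$ cohorts with trap $i$ are fixed, and the parent is uniform among these cohorts.
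Therefore
\[
\E\,Y(i,\ell+1,r+d_{i,\ell})
=\frac1\rho\sum_{q=0}^{\rho-1}\E\,Y(i,\ell,r-qw_{i,\ell})
+\frac1J\,\E\sum_{\substack{C=(\ell,r,q)\\ \text{with trap } i}}Z(C).
\]
Summing over all $i$ and all $r\in\mathbb Z$ gives
\[
S_{\ell+1}=S_\ell+\frac1J\,\E\sum_{C\text{ of level }\ell}Z(C).
\]
Since $S_0=0$, the expected number of punctual packets is $JS_J$.
By~\eqref{eq:top}, this is at most $6\rho HM$.

Altogether, $\E|\ALG|\le2(6+6)\rho HM=24\rho HM$.
The same bound holds for a randomized policy, by averaging over its random bits.
It therefore holds for some fixed input in the support of our distribution.
Comparing with~\eqref{eq:opt}, which holds for every such input, proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $J$ be the largest integer with $3J(16J^3)^{8J}\le N$, so that $J=\Theta(\log N/\log\log N)$.
Let $k=2^m$ be the largest power of two that is at most $\min\{J,\,2(L+1)/3\}$.
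For $L\ge2$ and large $N$, we have $m\ge1$ and $m=\Omega(\log\min\{L,\log N\})$.
Apply Theorem~\ref{th:construction}, and add unused links until there are $N$.
\end{proof}

Since the horizon $H$ can be arbitrarily large, the lower bound also holds if the definition of competitiveness allows an additive constant.

\begin{thebibliography}{11}

\bibitem{ADKPS}
V.~Addanki, J.~Dallot, L.~Kellerhals, M.~Pacut, and S.~Schmid.
The Harmonic policy for online buffer sharing is $(2+\ln n)$-competitive: A simple proof.
arXiv:2511.06514, 2025.

\bibitem{AKOR}
W.~Aiello, E.~Kushilevitz, R.~Ostrovsky, and A.~Ros\'en.
Dynamic routing on networks with fixed-size buffers.
In \emph{SODA}, pages 771--780, 2003.

\bibitem{AKK}
S.~Angelov, S.~Khanna, and K.~Kunal.
The network as a storage device: Dynamic routing with bounded buffers.
\emph{Algorithmica}, 55(1):71--94, 2009.

\bibitem{AAP}
B.~Awerbuch, Y.~Azar, and S.~Plotkin.
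Throughput-competitive on-line routing.
In \emph{FOCS}, 1993.

\bibitem{ABFR}
B.~Awerbuch, Y.~Bartal, A.~Fiat, and A.~Ros\'en.
Competitive non-preemptive call control.
In \emph{SODA}, 1994.

\bibitem{AZ}
Y.~Azar and R.~Zachut.
Packet routing and information gathering in lines, rings and trees.
In \emph{ESA}, pages 484--495, 2005.

\bibitem{BN}
N.~Buchbinder and J.~Naor.
Improved bounds for online routing and packing via a primal-dual approach.
In \emph{FOCS}, 2006.

\bibitem{EM}
G.~Even and M.~Medina.
Online packet-routing in grids with bounded buffers.
arXiv:1407.4498, 2014.

\bibitem{EMP}
G.~Even, M.~Medina, and B.~Patt-Shamir.
Better deterministic online packet routing on grids.
In \emph{SPAA}, pages 284--293, 2015.

\bibitem{KM}
A.~Kesselman and Y.~Mansour.
Harmonic buffer management policy for shared memory switches.
\emph{Theoretical Computer Science}, 324(2--3):161--182, 2004.

\bibitem{LMR}
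F.~T. Leighton, B.~M. Maggs, and S.~B. Rao.
Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps.
\emph{Combinatorica}, 14(2):167--186, 1994.

\end{thebibliography}

\end{document}
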